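\documentclass[12pt]{article}
\usepackage{amssymb, amsfonts, amsthm, amsmath}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\cC}{{\mathcal C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\N}{{\mathbb N}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An elementary proof of asymptotic normality for ordinal pattern frequencies in fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability of an ordinal pattern in fractional Brownian motion (fBm) can be estimated by averaging the relative frequencies of the pattern and of its reversals. By a theorem of Sinn and Keller, this estimator is asymptotically normal for all patterns of order $d\geq2$ if the Hurst parameter satisfies $H<\frac34$. Their proof rests on Arcones' limit theorem for functionals of Gaussian vectors.

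We derive the theorem from the central limit theorem for bounded independent random variables. The covariance matrix of the sample is cut down to a block diagonal matrix, and the square roots of both matrices are applied to the same Gaussian vector. A two-line matrix inequality and Taylor's formula show that the two resulting pattern counts have the same fluctuations. We also prove, for every order $d\geq 2$, the lower bound on the variance that is needed to standardize the estimator.
\end{abstract}

\section{Introduction}

An ordinal pattern of order $d$ records how $d+1$ consecutive values of a time series are arranged by size. For fractional Brownian motion (fBm), the probabilities of such patterns were studied by Bandt and Shiha \cite{BandtShiha}, and their estimation by Sinn and Keller \cite{SinnKeller08,SinnKeller11}. The main limit theorem of \cite{SinnKeller08}, Theorem 8 there, says that the frequency of a pattern, averaged over its reversals in space and time, is asymptotically normal if $d\geq2$ and $H<\frac34$. The case $d=2$ underlies the confidence intervals for the Zero Crossing estimator of $H$. For $H>\frac34$, Betken et al.\ \cite{Betken21} have shown that this estimator has a non-Gaussian limit.

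Sinn and Keller check that the relevant indicator function has Hermite rank at least two and then apply Theorem 4 of Arcones \cite{Arcones}, a vector version of the theorem of Breuer and Major \cite{BreuerMajor}. They name a theorem of Ho and Sun \cite{HoSun} as an alternative. The difficulty thus lies in the quoted results. The usual proofs of the Breuer--Major theorem expand the function in Hermite polynomials, truncate the expansion, and treat the polynomial part by the diagram formula, by the fourth moment theorem \cite{NualartPeccati}, or by Malliavin calculus and Stein's method \cite{NPP}; see \cite{MPZ} for a recent account. There are also martingale methods based on moving average representations (see \cite{HoHsing}).

Closest to the present paper is the method of Malevich \cite{Malevich} and Cuzick \cite{Cuzick}, surveyed by Kratz \cite{Kratz}. It uses the spectral representation to couple the given process with a stationary $m$-dependent one, applies the central limit theorem for $m$-dependent variables, and finally lets $m$ tend to infinity. From this method we take the idea of comparing two Gaussian processes driven by the same noise. We combine it with a division of the sample into blocks, which goes back to Bernstein \cite{Bernstein}.

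Our simplification is to couple the sample directly with \emph{independent} blocks, by means of the square roots of two finite matrices. The coupling preserves the distribution of each pattern exactly and requires no gaps between the blocks. Its error is controlled by the sum of the squared covariances that were deleted, and the condition $H<\frac34$ makes this sum negligible. We need neither Hermite expansions, nor moments of order above two, nor any limit theorem for dependent variables.

The paper has two further sections. In Sec.~\ref{general} we consider processes with stationary Gaussian increments. Lemmas \ref{gamma} and \ref{compare} show that the covariances of pattern indicators are stable under perturbations, and Lemma \ref{roots} is the matrix inequality. Theorem \ref{clt} then gives asymptotic normality whenever the covariances of the increments are square summable and the variance of the count grows at least linearly.

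In Sec.~\ref{fbm} we verify these conditions for fBm and obtain the result of Sinn and Keller as Theorem \ref{main}. The variance bound in Lemma \ref{lower} is needed on the route through Arcones' theorem as well, since that theorem allows the limiting variance to vanish. In \cite{SinnKeller08} this point is treated only for $d=2$ (Lemma 14 there).

\section{Pattern counts for Gaussian increments}\label{general}

\subsection{General setting}

Fix $d\geq2$. Let $(X_k)_{k\in\N_0}$ be a process whose increments $Y_k:=X_k-X_{k-1}$ form a stationary mean-zero Gaussian sequence with covariance function $\rho(h)$, $h\in\Z$. Put
\[
V_k:=(Y_{k+1},\ldots,Y_{k+d})^T\qquad(k\in\N_0).
\]
We assume that the common covariance matrix $\Sigma$ of these vectors is non-singular. Ties among $X_k,\ldots,X_{k+d}$ then have probability zero, so no convention for them is required. Let $S_d$ be the set of permutations of $\{0,1,\ldots,d\}$.

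\begin{defi}
The \emph{ordinal pattern} of distinct numbers $x_0,\ldots,x_d$ is the element $r=(r_0,\ldots,r_d)$ of $S_d$ with $x_{d-r_0}>x_{d-r_1}>\ldots>x_{d-r_d}$. We write $\Pi_d(k)$ for the pattern of $X_k,\ldots,X_{k+d}$, and $p_r:=\P(\Pi_d(0)=r)$.
\hfill$\square$
\end{defi}

\paragraph{Reversals and the estimator.}
Changing the signs of the $x_i$ turns $r$ into $\alpha(r):=(r_d,\ldots,r_0)$, and reading the $x_i$ backwards turns it into $\beta(r):=(d-r_0,\ldots,d-r_d)$. Fix $r\in S_d$ and let $\overline r:=\{r,\alpha(r),\beta(r),\beta(\alpha(r))\}$. The estimator of Sinn and Keller is
\[
\widehat p_{\overline r,n}:=\frac{N_n}{n\cdot\sharp\,\overline r},
\qquad\text{where}\quad
N_n:=\sharp\,\{0\leq k<n:\ \Pi_d(k)\in\overline r\}.
\]
The distribution of $V_0$ is unchanged if the vector is negated or its coordinates are reversed. Hence all patterns in $\overline r$ are equally likely, and $\E(\widehat p_{\overline r,n})=p_r$.

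For $y\in\R^d$ let $f(y):=1$ if the numbers $0,\,y_1,\,y_1+y_2,\,\ldots,\,y_1+\ldots+y_d$ are distinct and have their pattern in $\overline r$, and let $f(y):=0$ otherwise. Then, almost surely,
\[
N_n=\sum_{k=0}^{n-1}f(V_k).
\]
The function $f$ is locally constant outside finitely many hyperplanes, and $f(-y)=f(y)$ because $\alpha(\overline r)=\overline r$.

\subsection{Covariances of pattern indicators}

For a real matrix $M$ let $\|M\|^2:=\tr(M^TM)$ be the sum of the squares of its entries. Let $\cC$ be the set of all $C\in\R^{d\times d}$ for which
\[
\begin{pmatrix}\Sigma&C\\ C^T&\Sigma\end{pmatrix}
\]
is positive semidefinite. This set is a compact neighbourhood of $0$. For $C\in\cC$ take a mean-zero Gaussian pair $(U,U')$ with the above covariance matrix and define
\[
\Gamma(C):=\Cov(f(U),f(U')).
\]
The following bound is known; compare Lemma 1 in \cite{Arcones}. We obtain it from Taylor's formula, as is done for $d=2$ in the proof of Theorem 13 in \cite{SinnKeller08}.

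\begin{lem}\label{gamma}
$\Gamma$ is continuous on $\cC$, and there is a constant $K$ such that $|\Gamma(C)|\leq K\|C\|^2$ for all $C\in\cC$.
\end{lem}

\begin{proof}
The distribution of $(U,U')$ is weakly continuous in $C$. For each $C\in\cC$ the bounded function $f(u)f(u')$ is almost surely continuous at $(U,U')$, since both $U$ and $U'$ have densities. Thus $\Gamma$ is continuous.

For $C$ near $0$ the pair $(U,U')$ has a density $\phi_C$. Each partial derivative of $\phi_C(x)$ with respect to the entries of $C$ is bounded, uniformly for $C$ near $0$, by a polynomial in $|x|$ times $e^{-b|x|^2}$ with $b>0$. Therefore
\[
\Gamma(C)=\iint f(u)f(u')\,\phi_C(u,u')\,du\,du'-\big(\E f(V_0)\big)^2
\]
is smooth near $0$. We have $\Gamma(0)=0$, and replacing $U'$ by $-U'$ gives $\Gamma(-C)=\Gamma(C)$. So the first derivatives vanish at $0$, and Taylor's formula yields the bound on a ball around $0$. Outside this ball it follows from $|\Gamma|\leq1$.
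\end{proof}

We regard $nd\times nd$ matrices $M$ as arrays of $d\times d$ blocks $M_{jk}$ with $0\leq j,k<n$, and suppress their dependence on $n$. Let $A$ be the covariance matrix of $(V_0,\ldots,V_{n-1})$. Then
\[
\|A_{jk}\|^2=a_{k-j},\qquad\text{where}\quad a_h:=\sum_{i,l=1}^d\rho(h+l-i)^2 .
\]
In particular, $\sum_{h\in\Z}a_h<\infty$ if $\rho$ is square summable.

\begin{lem}\label{compare}
Let $\rho$ be square summable. For each $n$ let $M$ be a matrix with all blocks in $\cC$, and suppose that $\|M-A\|^2=o(n)$. Then
\[
\sum_{j,k=0}^{n-1}\big|\Gamma(M_{jk})-\Gamma(A_{jk})\big|=o(n).
\]
\end{lem}

\begin{proof}
Let $\epsilon>0$. Since $\Gamma$ is uniformly continuous, there is a $\delta>0$ such that $|\Gamma(D)-\Gamma(C)|\leq\epsilon$ whenever $\|D-C\|\leq\delta$. Together with $|\Gamma|\leq 1$ and Lemma \ref{gamma}, this gives, for all $C,D\in\cC$, the two bounds
\begin{align*}
|\Gamma(D)-\Gamma(C)|&\leq\epsilon+2\delta^{-2}\|D-C\|^2,\\
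|\Gamma(D)-\Gamma(C)|&\leq K\|C\|^2+K\|D\|^2\leq3K\|C\|^2+2K\|D-C\|^2 .
\end{align*}
Each value of $k-j$ occurs at most $n$ times, so
\[
\frac1n\sum_{j,k}\big|\Gamma(M_{jk})-\Gamma(A_{jk})\big|
\leq\sum_{h\in\Z}\min\{\epsilon,3Ka_h\}+2(\delta^{-2}+K)\,\frac{\|M-A\|^2}{n}.
\]
The last term tends to $0$ as $n\to\infty$. The sum over $h$ does not depend on $n$ and tends to $0$ as $\epsilon\to0$, by dominated convergence.
\end{proof}

\subsection{Coupling with independent blocks}

The next lemma is a relative of the square root inequality of Powers and St\o rmer \cite{PowersStormer}. It requires no upper or lower bound on the eigenvalues.

\begin{lem}\label{roots}
If $P$ and $Q$ are symmetric positive semidefinite matrices of the same size, then $\|PQ-P^2\|\leq\|Q^2-P^2\|$.
\end{lem}

\begin{proof}
With $D:=Q-P$ we have $Q^2-P^2=PD+DQ$. The inner product of the two summands is $\tr(DPDQ)=\|P^{1/2}DQ^{1/2}\|^2\geq0$, so $\|Q^2-P^2\|\geq\|PD\|$.
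\end{proof}

The only central limit theorem we use is the bounded case of Lindeberg's theorem (see \cite{Billingsley}, Theorem 27.2). It states that if $L_n$ is a finite sum of independent random variables bounded in absolute value by $m_n$, and $m_n^2/\V(L_n)\to0$, then $(L_n-\E L_n)/\sqrt{\V(L_n)}$ converges in distribution to $N(0,1)$.

\begin{theo}\label{clt}
If $\rho$ is square summable and $\liminf_{n\to\infty}\V(N_n)/n>0$, then $(N_n-\E N_n)/\sqrt{\V(N_n)}$ converges in distribution to $N(0,1)$.
\end{theo}

\begin{proof}
Cut $\{0,\ldots,n-1\}$ into consecutive intervals of length $m:=\lceil n^{1/3}\rceil$, the last one possibly shorter. Let $B_{jk}:=A_{jk}$ if $j$ and $k$ lie in the same interval, and $B_{jk}:=0$ otherwise. The matrix $B$ is positive semidefinite, being a direct sum of principal submatrices of $A$. There are at most $n/m$ cuts, and each separates at most $|h|$ pairs $(j,j+h)$. Hence, by dominated convergence,
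\begin{equation}\label{cut}
\|B-A\|^2\leq n\sum_{h\in\Z}\min\{1,|h|/m\}\,a_h=o(n).
\end{equation}

Let $\xi$ be a standard Gaussian vector in $\R^{nd}$. Split $A^{1/2}\xi$ into vectors $U_0,\ldots,U_{n-1}\in\R^d$, split $B^{1/2}\xi$ likewise into $U'_0,\ldots,U'_{n-1}$, and put
\[
L:=\sum_{k=0}^{n-1}f(U_k),\qquad L':=\sum_{k=0}^{n-1}f(U'_k).
\]
Then $L$ is distributed as $N_n$. All $U_k$ and $U'_k$ have covariance matrix $\Sigma$. Thus $\E L=\E L'$, and the blocks $M_{jk}=\E\big(U_j(U'_k)^T\big)$ of $M:=A^{1/2}B^{1/2}$ lie in $\cC$, as do those of $B$. Lemma \ref{roots} gives $\|M-A\|\leq\|B-A\|$. By (\ref{cut}), Lemma \ref{compare} therefore applies to both $B$ and $M$, and
\[
\E(L-L')^2=\sum_{j,k}\big(\Gamma(A_{jk})+\Gamma(B_{jk})-2\,\Gamma(M_{jk})\big)=o(n).
\]

By the assumption on the variance, $(L-L')/\sqrt{\V(L)}$ tends to $0$ in mean square, and consequently $\V(L')/\V(L)\to1$. It remains to prove the assertion for $L'$. Since $B$ is block diagonal, the contributions of the intervals to $L'$ are independent. Each lies in $[0,m]$, and $m^2=o(n)$ implies $m^2/\V(L')\to0$. Lindeberg's theorem completes the proof.
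\end{proof}

\section{Application to fBm}\label{fbm}

Now let $(X_k)_{k\in\N_0}$ be an equidistant discretization of fBm with Hurst parameter $H\in{]0,1[}$. Its increments are stationary, mean-zero and Gaussian. The sampling interval and the scale of fBm only contribute a positive factor to their covariance function, which does not affect the distribution of the patterns. So we may take
\begin{equation}\label{rho}
\rho(h)=\tfrac12\big(|h+1|^{2H}-2|h|^{2H}+|h-1|^{2H}\big).
\end{equation}

\subsection{Variance of the pattern count}

We split off independent noise and show that it can alter the count in many separate places. This is a familiar way to bound variances from below; see Avram and Bertsimas \cite{AvramBertsimas} for the conditioning argument, and McAuley and Muirhead \cite{McAuleyMuirhead}, Proposition 5.1, for the splitting of a Gaussian field.

\begin{lem}\label{noise}
The sequence $(Y_k)_{k\in\N}$ is distributed as the increments of $(Z_k+W_k)_{k\in\N_0}$, where the $W_k$ are independent $N(0,\tau^2)$ variables with $\tau>0$, and $Z$ is a Gaussian process with stationary increments, independent of $W$. In particular, $\Sigma$ is non-singular.
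\end{lem}

\begin{proof}
A change of variables shows that $|t|^{2H}=c\int_0^\infty(1-\cos t\lambda)\,\lambda^{-1-2H}\,d\lambda$ for all $t\in\R$, with a constant $c>0$. Inserting this into (\ref{rho}) gives
\[
\rho(h)=c\int_0^\infty\cos(h\lambda)(1-\cos\lambda)\,\lambda^{-1-2H}\,d\lambda .
\]
The increments of $W$ have covariance $2\tau^2$ at lag $0$, $-\tau^2$ at lags $\pm1$, and $0$ otherwise. For $\tau^2:=c\,\pi^{-2H}/2$ their covariance function is therefore
\[
\rho_W(h)=c\int_0^\pi\cos(h\lambda)(1-\cos\lambda)\,\pi^{-1-2H}\,d\lambda .
\]
Thus $\rho-\rho_W$ is the cosine transform of a non-negative integrable function, and hence the covariance function of a stationary mean-zero Gaussian sequence. Choose this sequence independent of $W$, and let $Z$ be its partial sum process. Finally, $\Sigma$ dominates the non-singular covariance matrix of $(W_1-W_0,\ldots,W_d-W_{d-1})$.
\end{proof}

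\begin{lem}\label{lower}
There is a $v>0$ such that $\V(N_n)\geq v\,\lfloor n/(2d)\rfloor$ for all $n\in\N$.
\end{lem}

\begin{proof}
Since patterns depend only on increments, we may assume $X_k=Z_k+W_k$. For $j\in\N_0$ put
\[
I_j:=\{2jd+d,\ldots,2jd+2d-1\},\qquad T_j:=\sum_{k=2jd}^{2jd+2d-1}f(V_k),
\]
and let $\cG$ be generated by $Z$ and all $W_i$ with $i\notin\bigcup_jI_j$. The windows $\{k,\ldots,k+d\}$ counted in $T_j$ meet no $I_l$ with $l\neq j$. So, with $q:=\lfloor n/(2d)\rfloor$, the variables $T_0,\ldots,T_{q-1}$ and the remainder $N_n-\sum_{j<q}T_j$ are conditionally independent given $\cG$. By the stationarity of $W$ and of the increments of $Z$, the number $v:=\E\big(\V(T_j\,|\,\cG)\big)$ does not depend on $j$. Hence
\[
\V(N_n)\geq\E\big(\V(N_n\,|\,\cG)\big)\geq qv .
\]

To see that $v>0$, note that $T_0$ is a function of $X_0,\ldots,X_{3d-1}$, and that given $Z$ these are independent non-degenerate normal variables. Thus the event
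\[
\{X_0<\ldots<X_{d-1}<X_{2d}<\ldots<X_{3d-1}\}\in\cG
\]
has positive probability, and given $\cG$ the middle values $(X_d,\ldots,X_{2d-1})$ have a strictly positive density on $\R^d$. As $1\leq\sharp\,\overline r\leq4<(d+1)!$, there is an $s\in S_d$ such that $\overline r$ contains exactly one of $s$ and the increasing pattern. On the above event, each of the following holds for a non-empty open set of middle values:
\begin{itemize}
\item[(a)] the whole sequence $X_0,\ldots,X_{3d-1}$ is increasing;
\item[(b)] the values $X_{d-1},X_d,\ldots,X_{2d-1}$ have the pattern $s$.
\end{itemize}
If $s\in\overline r$, then $T_0=0$ in case (a) and $T_0>0$ in case (b). If $s\notin\overline r$, then $T_0=2d$ in case (a) and $T_0<2d$ in case (b). So $\V(T_0\,|\,\cG)>0$ with positive probability.
\end{proof}

\subsection{Asymptotic normality}

\begin{theo}[Sinn and Keller \cite{SinnKeller08}]\label{main}
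For every equidistant discretization of fBm with $H\in{]0,\frac34[}$, every $d\geq2$ and every $r\in S_d$,
\[
\big(\V(\widehat p_{\overline r,n})\big)^{-\frac12}\,\big(\widehat p_{\overline r,n}-p_r\big)\ \longrightarrow\ N(0,1)
\]
in distribution as $n\to\infty$.
\end{theo}

\begin{proof}
The left side equals $(N_n-\E N_n)/\sqrt{\V(N_n)}$. By (\ref{rho}), $\rho(h)$ is a second difference of $\frac12|t|^{2H}$, so $\rho(h)=O(|h|^{2H-2})$ as $|h|\to\infty$. Hence $\rho$ is square summable for $H<\frac34$. Lemma \ref{noise} shows that $\Sigma$ is non-singular, and Lemma \ref{lower} that $\liminf_{n\to\infty}\V(N_n)/n>0$. Now apply Theorem \ref{clt}.
\end{proof}

Note that the version with normalization $\sqrt n$ follows as well. Lemma \ref{gamma} gives $|\Cov(f(V_0),f(V_h))|\leq Ka_h$, so $\V(N_n)/n$ has a finite limit, and this limit is positive by Lemma \ref{lower}. Thus $\sqrt n\,(\widehat p_{\overline r,n}-p_r)$ converges to a non-degenerate normal distribution. For $d=2$ and a non-monotone pattern $r$, the statistic $4\,\widehat p_{\overline r,n}$ is the frequency of changes between up and down, from which the Zero Crossing estimator is computed.

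\end{document}
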